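# THE NUMBER OF CONSTRAINT GRADIENTS NEEDED FOR FINELY DISCRETIZED PROBLEMS FROM SIP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how many individual constraint gradients are needed to find a feasible $\epsilon$-stationary point of a nonconvex problem with many inequality constraints. Gradients are Lipschitz continuous, a feasible starting point is given, and bounds may not depend on the number of variables. For $N$ constraints and small $\epsilon$, the number is of order $N^{2/3}\epsilon^{-2}$ for randomized algorithms and $N\epsilon^{-2}$ for deterministic ones. For a semi-infinite constraint on an interval, with gradient Lipschitz in the index, the orders on every sufficiently fine mesh are $\epsilon^{-5/2}$ and, up to a logarithm, $\epsilon^{-8/3}$. These are special cases of a result for arbitrary finite metric index sets. The randomized bounds are attained by a feasible SQP-type algorithm. The lower bounds hold even if evaluating all constraint values is free, provided the number of such evaluations is small compared with the dimension.

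## 1 INTRODUCTION

Consider the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad \phi(x,\xi)\le 0,\quad\forall \xi\in\Xi, \tag{DSI}$$

where $x\in\mathbb R^n$, the functions are smooth but not necessarily convex, and $\Xi$ is a large finite set. The main example is the mesh $\Xi=\{0,1/q,\dots,1\}$ for the Semi-Infinite Programming (SIP) problem $(SI)$, in which $\xi$ ranges over $[0,1]$.

A long line of algorithms for $(DSI)$ check every constraint at trial points but differentiate only a few. Polak and Mayne [17] differentiate the nearly active constraints. Panier and Tits [16] keep the active constraints, those that shaped the last direction, and one that blocked the last step. Zhou and Tits [21] and Lawrence and Tits [12] carry this rule over to Sequential Quadratic Programming (SQP). The convergence theory in [12] concerns a fixed mesh, and the saving in gradients is supported by experiments. When the mesh there is refined from 101 to 501 points, the gradient count hardly changes on most test problems, but on one it grows from 38 to 142. This leaves open how much *any* selection rule can save, and what the cost is as the mesh is refined.

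We answer this question in the cost model suggested by [12]. A *sweep* returns $f(x)$ and all values $\phi(x,\xi)$ at one point. A *gradient call* returns $\nabla f(x)$ or one vector $\nabla_x\phi(x,\xi)$. Let $L$ be a Lipschitz constant of the gradients in $x$, let $\Delta$ bound the gap at the feasible starting point, and put $T=L\Delta/\epsilon^2$. For algorithms whose total number of calls is $o(n)$, the optimal number of gradient calls has the following order.

| Dependence of $\nabla_x\phi$ on $\xi$ | Randomized | Deterministic |
|---|---|---|
| arbitrary, $N$ constraints | $TN^{2/3}$ | $TN$ |
| $K$-Lipschitz, uniform mesh | $T\min\{q^{2/3},(K/\epsilon)^{1/2}\}$ | $T\min\{q,(K/\epsilon)^{2/3}\}$, up to a logarithm |

The table assumes that $N$, $q$, $K/\epsilon$ and $T$ exceed an absolute constant. In the randomized column, $T$ must also exceed a constant times the square root of the factor that multiplies it, which holds for small $\epsilon$. Thus, on unstructured constraints, no deterministic rule improves on differentiating everything in the worst case, while a randomized rule does. On a mesh, the cost stops growing once $q$ reaches $(K/\epsilon)^{3/4}$ in the randomized case.

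The best earlier dimension-free bounds known to us are $O(N\epsilon^{-2})$, from linearizing every function (see [19] for finite minimax problems), and $O(\epsilon^{-4})$, from subgradient methods for Lipschitz weakly convex functions [6]. Linearizing on a mesh of width $\epsilon$ gives $O(\epsilon^{-3})$. Li and Pan [13] recently proved that $\epsilon^{-4}$ is optimal for general weakly convex functions, using a chain of max-affine blocks. Their model has no limit on the number of smooth pieces and no regularity in the index. Carmon et al. [3] and Gladin et al. [9] study convex finite minimax problems, with emphasis on the number of function values. For matrix games our oracle is the one-sided oracle of Kornowski and Shamir [11], who prove a deterministic lower bound.

Several of our tools are borrowed. Correcting stored gradients by sampling is due to Johnson and Zhang [10]. For nonconvex finite sums it gives a factor $N^{2/3}$ [1, 18], which can be improved to $N^{1/2}$ [8]; for constraints we show that no such improvement exists. Sampling a row according to dual weights appears in [4, 5]. The lower bounds use hidden coordinates and random embeddings as in [2, 15, 20], and the deterministic one hides progress in half of the functions as in [7, 20]. What is new is a sampled QP step whose analysis is free of the number and size of the constraint gradients, a construction that reuses the same constraints to hide fresh directions, and the resulting matching bounds.

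The paper is organized as follows. Section 2 states the assumptions and the algorithm. Section 3 proves its optimality among randomized algorithms. Section 4 treats deterministic algorithms, and Section 5 treats $(SI)$ and smoother data. Section 6 concludes. The hard problems are constructed in the appendix.

## 2 ALGORITHM

Let $X$ be the feasible set. Norms are Euclidean, $s_\pm=\max\{\pm s,0\}$, and $C$ denotes an absolute constant that may change from line to line.

**Assumption 1:** $\nabla f$ and $\nabla_x\phi(\cdot,\xi)$, $\xi\in\Xi$, are $L$-Lipschitz on $\mathbb R^n$.

**Assumption 2:** A point $x_0\in X$ is given, and $f(x_0)-\inf_X f\le\Delta$.

**Assumption 3:** For a given metric $\varrho$ on $\Xi$, possibly taking the value $+\infty$,

$$\|\nabla_x\phi(x,\xi)-\nabla_x\phi(x,\xi')\|\le\varrho(\xi,\xi'),\qquad\forall x,\xi,\xi'.$$

A problem satisfying these assumptions is *admissible*. Assumption 3 is void if distinct points are at infinite distance. The data $L,\Delta,\varrho,\epsilon$ are known to the algorithm, and we assume $T\ge1$.

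Let $N(\sigma)$ be the least number of cells of diameter at most $\sigma$ in a partition of $\Xi$. For $\alpha=2,3$, define

$$\kappa_\alpha\triangleq\min\{\kappa\in\{1,2,\dots\}\mid N(\kappa\epsilon)\le\kappa^\alpha\}.$$

We give the objective the index $*$ and write $\bar\Xi=\Xi\cup\{*\}$. For $\xi\in\Xi$, set

$$c_*(x,d)=f(x+d)-f(x),\quad c_\xi(x,d)=\phi(x+d,\xi),\quad g_*=\nabla f,\quad g_\xi=\nabla_x\phi(\cdot,\xi).$$

For $\xi\in\bar\Xi$, the linearization $\ell_\xi(x,d)=c_\xi(x,0)+\langle g_\xi(x),d\rangle$ satisfies $|c_\xi-\ell_\xi|\le L\|d\|^2/2$. We omit $x$ when it is fixed.

A point $x\in X$ is *$\epsilon$-stationary* if some probability vector $\lambda$ on $\bar\Xi$ satisfies

$$\Big\|\sum_\xi\lambda_\xi g_\xi(x)\Big\|\le\epsilon,\qquad-\sum_\xi\lambda_\xi c_\xi(x,0)\le\epsilon^2/L. \tag{1.1}$$

These are approximate Fritz John conditions. For $L=1$ they say, up to constant factors, that the optimality function $v^1(x,\Xi)$ of [12] is at most $\epsilon^2$. Under a uniform Mangasarian–Fromovitz condition, with $\nabla f$ bounded and $\epsilon$ small, $\lambda_*$ is bounded away from zero, and division by $\lambda_*$ gives approximate KKT conditions. Conversely, a feasible point with KKT residuals bounded as in (1.1) is $\epsilon$-stationary. Our lower bounds therefore apply to such points too.

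The algorithm uses a partition $\Xi_1,\dots,\Xi_M$ of $\Xi$ into cells of diameter at most $\sigma=\kappa\epsilon$, together with $\Xi_0=\{*\}$. It stores one gradient $\hat g_j$ per cell. Given a trial displacement $d$, let $\xi_j$ maximize $c_\xi(x,d)$ over $\Xi_j$, and let $b_j$ be the maximum. The sub-problem, in the variables $(w,\gamma)$, is

$$\begin{array}{ll}\text{minimize}&\frac1{2\eta}\|w-d\|^2+\gamma\\ \text{subject to}&b_j+\langle\hat g_j,w-d\rangle\le\gamma,\quad j=0,\dots,M.\end{array}\qquad QP(x,d)$$

Its multipliers form a probability vector $\lambda$, and $w-d=-\eta\sum_j\lambda_j\hat g_j$. If $w$ is rejected, one binding constraint is drawn according to $\lambda$ and differentiated.

**Algorithm FSQP-S**

*Parameters.* $\kappa\ge1$, $\sigma=\kappa\epsilon$, $r=\epsilon/(2L)$, $\eta=1/(216\kappa^2L)$.

*Data.* $x_0\in X$ and the partition.

*Step 0 - Initialization.* Set $k\leftarrow0$, $d_0\leftarrow0$, $\bar x\leftarrow x_0$. For each $j$, set $\hat g_j\leftarrow g_\xi(\bar x)$ for one $\xi\in\Xi_j$.

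*Step 1 - Computation of trial step.* Sweep at $x_k+d_k$. Solve $QP(x_k,d_k)$ for $w_k$ and $\lambda$.

*Step 2 - Acceptance test.* Sweep at $x_k+w_k$ and check whether

$$c_\xi(x_k,w_k)\le-\tfrac\epsilon4\max\{r,\|w_k\|\},\qquad\forall\xi\in\bar\Xi. \tag{1.2}$$

*Step 3 - Updates.*

(i). (Serious step.) If (1.2) holds, set $x_{k+1}\leftarrow x_k+w_k$ and $d_{k+1}\leftarrow0$. If moreover $L\|x_{k+1}-\bar x\|>\sigma$, set $\bar x\leftarrow x_{k+1}$ and recompute all $\hat g_j$ as in *Step 0*.

(ii). (Null step.) Otherwise set $x_{k+1}\leftarrow x_k$, draw $j$ with probability $\lambda_j$, and let $d_{k+1}$ be the projection of $w_k-\eta(g_{\xi_j}(x_k)-\hat g_j)$ onto the ball $\{\|d\|\le r\}$.

(iii). Set $k\leftarrow k+1$ and go back to *Step 1*.

## 3 COMPLEXITY ANALYSIS

### 3.1 Upper Bound

By (1.2), every iterate is feasible. By Assumptions 1 and 3 and *Step 3(i)*,

$$\|g_\xi(x_k)-\hat g_j\|\le2\sigma,\qquad\forall\xi\in\Xi_j. \tag{1.3}$$

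**Lemma 1** *If $x\in X$ is not $\epsilon$-stationary and $0<r\le\epsilon/L$, there is a $u$ with $\|u\|\le r$ and $\ell_\xi(x,u)\le-\epsilon r$ for all $\xi\in\bar\Xi$.*

**Proof:** By the minimax theorem,

$$\min_{\|u\|\le r}\max_\xi\ell_\xi(u)=\max_\lambda\Big(\sum\lambda_\xi c_\xi(0)-r\Big\|\sum\lambda_\xi g_\xi\Big\|\Big).$$

Both terms on the right are nonpositive. Since (1.1) fails, one of them is below $-\epsilon r$. □

**Lemma 2** *Suppose the algorithm arrives at a point $x$ that is not $\epsilon$-stationary. The conditional expectation of the number of null steps at $x$ is at most $216\kappa^2$.*

**Proof:** Take $u$ from Lemma 1. Consider a null step from $d$ to $d^+$, with QP solution $(w,\gamma)$, and put $s=\|w-d\|$. For $\xi\in\Xi_j$, expansion about $x+d$ and (1.3) give

$$c_\xi(w)\le b_j+\langle\hat g_j,w-d\rangle+(2\sigma+Lr)s+\tfrac L2s^2\le\gamma+(2\sigma+\tfrac\epsilon2)s+\tfrac L2s^2.$$

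Since (1.2) fails and $\|w\|\le r+s$, the left side exceeds $-\epsilon(r+s)/4$ for some $\xi$. Hence

$$\gamma\ge-\tfrac{\epsilon r}4-3\sigma s-\tfrac L2s^2.$$

If $\lambda_j>0$, the $j$th QP constraint is active, so

$$\ell_{\xi_j}(w)\ge b_j-\tfrac L2r^2+\langle\hat g_j,w-d\rangle-2\sigma s=\gamma-\tfrac{\epsilon r}4-2\sigma s.$$

Subtract $\ell_{\xi_j}(u)\le-\epsilon r$ and average with the weights $\lambda_j$. With $\bar g=\sum\lambda_jg_{\xi_j}(x)$, we get

$$\langle\bar g,w-u\rangle\ge\tfrac{\epsilon r}2-5\sigma s-\tfrac L2s^2. \tag{1.4}$$

Next, $\|w-u\|^2=\|d-u\|^2-s^2-2\eta\langle\sum\lambda_j\hat g_j,w-u\rangle$. The projection does not increase the distance to $u$. Taking the expectation over $j$ and using (1.3), (1.4) and $\eta L\le1/2$,

$$\begin{aligned}\mathbb E\|d^+-u\|^2&\le\|d-u\|^2-s^2-2\eta\langle\bar g,w-u\rangle+4\eta^2\sigma^2\\&\le\|d-u\|^2-\eta\epsilon r+10\eta\sigma s-\tfrac12s^2+4\eta^2\sigma^2\\&\le\|d-u\|^2-\eta\epsilon r+54\eta^2\sigma^2\\&=\|d-u\|^2-\frac{r^2}{216\kappa^2}.\end{aligned}$$

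On arrival at $x$ we have $d=0$, so $\|d-u\|^2\le r^2$. Summing the expected decreases up to the next serious step proves the claim. □

**Theorem 1** *Let Assumptions 1–3 hold. Run **FSQP-S** for $\bar k=\lceil8000T\kappa^2\rceil$ iterations and return $x_k$, with $k$ uniform on $\{0,\dots,\bar k-1\}$. All iterates are feasible, and the output is $\epsilon$-stationary with probability at least $3/4$. The algorithm makes $O(T\kappa^2)$ sweeps and*

$$O\big(T\kappa^2+M+TM/\kappa\big)$$

*gradient calls. If $\kappa=\kappa_3$, $M=N(\kappa_3\epsilon)$ and $T\ge\kappa_3$, both counts are $O(T\kappa_3^2)$.*

**Proof:** By (1.2), there are at most $8T$ serious steps, and their total length is at most $4\Delta/\epsilon$. Between two recomputations of the $\hat g_j$ the iterates travel more than $\sigma/L$. So there are at most $4T/\kappa$ recomputations, each costing $M+1$ calls. Each null step costs one gradient call. This gives the counts.

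By Lemma 2, the expected number of iterations spent at points that are not $\epsilon$-stationary is at most $(8T+1)(216\kappa^2+1)\le\bar k/4$. This gives the probability. The last assertion follows from $M\le\kappa_3^3$. □

### 3.2 Lower Bound

Some limit on the number of sweeps is needed, since $n+1$ sweeps approximate every gradient by finite differences. We call an algorithm *dimension-free* if, for fixed $L,\Delta,\varrho,\epsilon$, its total number of calls on admissible problems in $\mathbb R^n$ is $o(n)$. This is weaker than a bound independent of $n$. The algorithm may query any points, feasible or not, and process the answers in any measurable way.

We first reduce to a normalized minimax problem. Given $F_0,\dots,F_m:\mathbb R^n\to\mathbb R$, write $F=\max_iF_i$ and $F_\lambda=\sum\lambda_iF_i$. Call $x$ *critical* if some probability vector $\lambda$ satisfies

$$\|\nabla F_\lambda(x)\|\le1/25,\qquad F(x)-F_\lambda(x)\le1.$$

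We consider families such that

$$\nabla F_i\text{ is }C_0\text{-Lipschitz},\qquad\|\nabla F_i-\nabla F_0\|\le C_0\kappa,\qquad F(0)-\inf F\le\Delta_0. \tag{1.5}$$

For such a family, a sweep returns all values at a point, and a gradient call returns $\nabla F_0$ and one other $\nabla F_i$ at a point. The following is proved in the appendix.

**Proposition 1** *There is an absolute constant $C_0\ge1$ such that the following hold for every even $\kappa\ge8$ and every integer $P\ge1$.*

*(i) Let $m=\kappa^3$ and $\Delta_0=C_0\kappa P$. An algorithm that makes $o(n)$ calls and finds a critical point of every family (1.5) with probability at least $1/2$ makes at least $P\kappa^3/2$ gradient calls in the worst case.*

*(ii) Let $m=\kappa^2-1$ and $\Delta_0=C_0P$. A deterministic algorithm that makes $o(n)$ calls and finds a critical point of every family (1.5) makes at least $P(\kappa^2/2-1)$ gradient calls in the worst case.*

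**Lemma 3** *Let $\alpha\in\{2,3\}$, $1\le\kappa\le\kappa_\alpha/(1600C_0)$, $m\le\kappa^\alpha$ and $\Delta_0\le T/(10^4C_0)$. Every family (1.5) defines an admissible problem in $\mathbb R^{n+1}$ whose $\epsilon$-stationary points yield critical points. Each call to that problem can be answered by one call of the same kind to the family.*

**Proof:** Put $\sigma=(\kappa_\alpha-1)\epsilon$. Take a maximal subset of $\Xi$ whose pairwise distances exceed $\sigma/2$. The balls of radius $\sigma/2$ about its points cover $\Xi$, so it has at least $N(\sigma)>(\kappa_\alpha-1)^\alpha\ge m$ points. Choose $\xi^0,\dots,\xi^m$ among them. The functions

$$\omega_i(\xi)=(1-4\varrho(\xi,\xi^i)/\sigma)_+,\qquad i=1,\dots,m,$$

have disjoint supports. With $\epsilon_1=100\epsilon$, define

$$\hat F_i(x)=\frac{C_0\epsilon_1^2}L\Big[F_i\Big(\frac{Lx}{C_0\epsilon_1}\Big)-F(0)\Big].$$

In the variables $(x,z)\in\mathbb R^n\times\mathbb R$, starting from the origin, take

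$$f=\epsilon_1z,\qquad\phi(x,z,\xi)=\hat F_0(x)+\sum_{i\ge1}\omega_i(\xi)\big(\hat F_i(x)-\hat F_0(x)\big)-\epsilon_1z.$$

Each constraint is a convex combination of $\hat F_0-\epsilon_1z$ and one other $\hat F_i-\epsilon_1z$, and at $\xi^i$ it equals $\hat F_i-\epsilon_1z$. So calls can be simulated, and feasibility means $\epsilon_1z\ge\max_i\hat F_i(x)$. Assumptions 1 and 2 follow. Assumption 3 holds because

$$\epsilon_1C_0\kappa\sum_i|\omega_i(\xi)-\omega_i(\xi')|\le\frac{800C_0\kappa\epsilon}\sigma\varrho(\xi,\xi')\le\varrho(\xi,\xi').$$

Suppose (1.1) holds at $(x,z)$. Its $z$-component gives $\epsilon_1|2\lambda_*-1|\le\epsilon$, so $1-\lambda_*\ge1/4$. Dividing the constraint multipliers by $1-\lambda_*$ gives a probability vector $\mu$ on $\{0,\dots,m\}$ with

$$\|\nabla\hat F_\mu(x)\|\le4\epsilon,\qquad\max_i\hat F_i(x)-\hat F_\mu(x)\le4\epsilon^2/L.$$

Hence $Lx/(C_0\epsilon_1)$ is critical. □

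These problems satisfy the Mangasarian–Fromovitz condition everywhere, since $\partial\phi/\partial z=-\epsilon_1$.

**Theorem 2** *There is an absolute constant $C$ with the following property. Let $(\Xi,\varrho)$ be any finite metric index set, and suppose $\kappa_3\ge C$ and $T\ge C\kappa_3$. Every dimension-free randomized algorithm that finds an $\epsilon$-stationary point of each admissible problem with probability at least $1/2$ makes at least $T\kappa_3^2/C$ gradient calls in the worst case.*

**Proof:** Let $\kappa$ be the largest even integer not exceeding $\kappa_3/(1600C_0)$, and let $P=\lfloor T/(10^4C_0^2\kappa)\rfloor$. For $C$ large, $\kappa\ge8$ and $P\ge1$. Apply Lemma 3 and Proposition 1(i). □

## 4 DETERMINISTIC ALGORITHMS

Without randomization, $\kappa_2$ replaces $\kappa_3$. The upper bound adds one blocking constraint at a time, as in [12, 16]. Its trial steps are centroids, as in the center of gravity method [15], so it bounds the number of calls but not the arithmetic. We use Grünbaum's inequality in the following form [14, Lemma 5.12]: for a log-concave probability density, every closed half-space containing the centroid has probability at least $1/e$.

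**Theorem 3** *(i) Under Assumptions 1–3, a deterministic algorithm with feasible iterates finds an $\epsilon$-stationary point with $O(T\min\{|\Xi|,\kappa_2^2\log(2\kappa_2)\})$ sweeps and gradient calls.*

*(ii) There is an absolute constant $C$ such that, if $\kappa_2\ge C$ and $T\ge C$, every dimension-free deterministic algorithm that finds an $\epsilon$-stationary point of each admissible problem makes at least $T\kappa_2^2/C$ gradient calls in the worst case.*

**Proof:** Part (ii) follows from Lemma 3 and Proposition 1(ii), with $\kappa$ the largest even integer not exceeding $\kappa_2/(1600C_0)$ and $P=\lfloor T/(10^4C_0^2)\rfloor$.

For the bound $O(T|\Xi|)$, evaluate all gradients at each iterate. Stop if (1.1) can be satisfied, and otherwise take the step of Lemma 1 with $r=\epsilon/L$. This step is feasible and decreases $f$ by at least $\epsilon^2/(2L)$.

For the other bound, let $\kappa=\kappa_2$, $\sigma=\kappa\epsilon$ and $r=\epsilon/(6L)$, and use $M\le\kappa^2$ cells. Let $H=\lceil C\kappa^2\log(2\kappa)\rceil$, with $C$ large, and $\tau^2=r^2/H$.

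At an iterate $x$, let $\xi_j$ maximize $c_\xi(0)$ over $\Xi_j$. Evaluate the $g_{\xi_j}$ and let $V$ be their span, so $\dim V\le2\kappa^2$. The set

$$D=\{v\in V\mid\|v\|\le r,\ \ell_{\xi_j}(v)\le\epsilon r,\ j=0,\dots,M\}$$

contains a neighborhood of $0$ in $V$. Let $\pi$ be the product of the uniform law on $D$ and the Gaussian law $\mathcal N(0,\tau^2I)$ on $V^\perp$. Starting from $Y=\mathbb R^n$, repeat the following.

- If $\pi(Y)<e^{-H}$, stop and return $x$.
- Sweep at $x+d$, where $d$ is the centroid of $\pi$ restricted to $Y$. If $c_\xi(d)\le-\epsilon r/4$ for all $\xi\in\bar\Xi$, take $x+d$ as the next iterate.
- Otherwise choose a violating $\xi$, evaluate $g_\xi(x)$, and intersect $Y$ with $\{\ell_\xi\le-\epsilon r/2\}$.

There are at most $24T$ accepted steps. We show that each iterate needs at most $3H$ cuts, and that the algorithm stops only at an $\epsilon$-stationary point.

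Let $d_\perp$ be the component of $d$ in $V^\perp$. For $a\in V^\perp$, Jensen's inequality gives $\langle a,d_\perp\rangle\le\tau^2\|a\|^2/2+\log(1/\pi(Y))$. Taking $a=d_\perp/\tau^2$ yields $\|d_\perp\|^2\le2\tau^2H$. Hence $\|d\|^2\le3r^2$ and $L\|d\|^2/2\le\epsilon r/4$. A violating index thus has $\ell_\xi(d)>-\epsilon r/2$. By Grünbaum's inequality each cut multiplies $\pi(Y)$ by at most $1-1/e$, so there are at most $3H$ cuts.

Suppose $x$ is not $\epsilon$-stationary, and take $u$ from Lemma 1. Its component in $V$ lies in $D$. For $v\in D$ and $\xi\in\Xi_j$, the choice of $\xi_j$ gives $\ell_\xi(v)\le\ell_{\xi_j}(v)+\sigma r\le2\sigma r$. With $\theta=1/(12\kappa)$ and $\zeta\in V^\perp$, it follows that

$$\ell_\xi\big((1-\theta)u+\theta v+\zeta\big)\le-\tfrac34\epsilon r+\langle g_\xi-g_{\xi_j},\zeta\rangle.$$

Let $Z$ be the set of $\zeta\in V^\perp$ for which the last inner product has absolute value at most $\epsilon r/4$ for every cut made so far. Then $Y\supseteq(1-\theta)u+\theta D+Z$.

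The Gaussian measure of $Z$ is at least $1-6He^{-H/(32\kappa^2)}\ge1/2$. Since $Z$ is symmetric, translating it by a vector of norm at most $r$ multiplies this measure by at least $e^{-r^2/(2\tau^2)}=e^{-H/2}$. Therefore

$$\pi(Y)\ge\tfrac12(12\kappa)^{-2\kappa^2}e^{-H/2}\ge e^{-H},$$

and the algorithm does not stop at $x$. □

**Corollary 1** *The table in Section 1 holds under the conditions stated there.*

**Proof:** If Assumption 3 is void, then $N(\sigma)=|\Xi|$ and $\kappa_\alpha=\lceil|\Xi|^{1/\alpha}\rceil$. On the uniform mesh with $\varrho=K|\xi-\xi'|$, $N(\sigma)$ is of order $\min\{q,1+K/\sigma\}$. Hence $\kappa_\alpha$ is of order $\min\{q^{1/\alpha},(K/\epsilon)^{1/(\alpha+1)}\}$. Apply Theorems 1–3. □

The same computation applies to a sufficiently fine mesh in $[0,1]^p$, with gradients Lipschitz in $\xi$. The optimal exponents of $1/\epsilon$ are then $2+2p/(p+3)$ with randomization and $2+2p/(p+2)$ without. Both tend to $4$, the exponent found in [13] for weakly convex functions.

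## 5 EXTENSION TO $(SI)$ AND TO SMOOTHER DATA

The algorithms use a sweep only to maximize $\phi(x,\cdot)$ over each cell. Suppose $\Xi=[0,1]$, $\varrho=K|\xi-\xi'|$, $\phi(x,\cdot)$ is continuous, and these maxima can be computed. Take closed intervals as cells and finitely supported $\lambda$ in (1.1). Lemma 1 still holds, because the pairs $(c_\xi(0),g_\xi)$ form a compact set. No other proof changes, so the second row of the table holds for $(SI)$ with $q=\infty$. In particular, the QPs in **FSQP-S** need only $O(1+(K/\epsilon)^{3/4})$ constraints, however fine the mesh.

More smoothness in $\xi$ lowers the exponent further.

**Theorem 4** *Let $\Xi$ be the uniform mesh and $s\ge1$ an integer. Replace Assumption 3 by the condition that $\nabla_x\phi(x,\cdot)$ is $C^s$ on $[0,1]$, with $s$th derivative of norm at most $K$. Put*

$$\bar\kappa=\min\{q^{1/3},(K/\epsilon)^{1/(1+3s)}\}.$$

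*There is a constant $C_s$ such that, if $\bar\kappa\ge C_s$ and $T\ge C_s\bar\kappa$, the optimal number of gradient calls for dimension-free randomized algorithms with success probability at least $1/2$ lies between $T\bar\kappa^2/C_s$ and $C_sT\bar\kappa^2$.*

**Proof:** For the upper bound, use single points as cells. If $\bar\kappa^3=q$, apply Theorem 1 with $\kappa=\bar\kappa$. Otherwise, evaluate the stored constraint gradients only at every $\lfloor q/\bar\kappa^3\rfloor$-th mesh point, which costs $O(\bar\kappa^3)$ calls. Obtain the rest by polynomial interpolation at $s$ neighboring nodes. The error is at most $K(s\bar\kappa^{-3})^s/s!\le e^s\bar\kappa\epsilon$. So (1.3) holds with $\kappa=e^s\bar\kappa$, and the proof of Theorem 1 applies.

For the lower bound, modify Lemma 3. Choose the $\xi^i$ among every $\lceil q/\bar\kappa^3\rceil$-th mesh point; there are at least $\bar\kappa^3/2$ such points. Let the $\omega_i$ be smooth bumps with values in $[0,1]$ and disjoint supports, equal to $1$ at $\xi^i$ and $0$ at $\xi^0$, with $s$th derivatives $O_s(\bar\kappa^{3s})$. The $s$th derivative of $\nabla_x\phi$ in $\xi$ is then $O_s(\epsilon\kappa\bar\kappa^{3s})$. This is at most $K$ when $\kappa$ is a small enough multiple of $\bar\kappa$. Conclude as in Theorem 2. □

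## 6 CONCLUSIONS

In high dimension, the worst-case number of gradients needed for $(DSI)$ is governed by the covering numbers of the index set. It is of order $T\kappa_3^2$ with randomization and, up to a logarithm, $T\kappa_2^2$ without, under the size conditions of Theorems 2 and 3. The randomized bound is attained with feasible iterates by differentiating one binding constraint per rejected step and occasionally renewing a stored Jacobian.

The saving has a price: **FSQP-S** makes $O(T\kappa_3^2)$ sweeps, whereas differentiating everything needs $O(T)$. We have not determined the best trade-off between the two counts. Nor have we removed the logarithm in Theorem 3, studied local convergence rates, or tested the algorithm numerically.

## APPENDIX A

## PROOFS

Both families in Proposition 1 consist of $P$ stages. Stage $p$ ends when a clock variable $t_p$ has moved a distance of order $\nu$. In the randomized family $\nu=\kappa$. This distance lets all $\kappa^3$ gradients change by order $\kappa$ within the Lipschitz bound, so that each points in a new hidden direction. The next clock cannot start until more than half of these directions have been found. Each stage therefore costs order $\kappa^3$ calls and lowers the function by order $\kappa$.

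Fix smooth functions $\Gamma$ and $\psi$ on $\mathbb R$ as follows.

- $\Gamma$ is nonincreasing, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$.
- $\psi$ is nondecreasing, $|\psi|\le2$, $\psi(s)=s$ on $[-1,1]$, and $\psi'=0$ outside $[-3,3]$.

For $4\le b\le\infty$, put

$$\beta_b(s)=\int_0^s\min\{u_+,1,(b-u)_+\}\,du.$$

If $Q$ is closed and convex and $\theta$ is $\Gamma$ or $\beta_4$, then $\theta(\operatorname{dist}(\cdot,Q))$ has a bounded Lipschitz gradient, with absolute constants. Indeed, the gradient at $z$ is $\theta'(\|v\|)v/\|v\|$, where $v=z-\operatorname{proj}_Qz$. This is a bounded Lipschitz function of $v$, and $v$ is 1-Lipschitz in $z$.

For $\nu\ge2$, $0<\delta\le1/2$ and $t\in\mathbb R^P$, define

$$\chi_p(t)=\Gamma\Big(\big[\textstyle\sum_{l<p}(4-t_l/\nu)_+^2\big]^{1/2}\Big)\,\big(1-\Gamma(3-t_p/\nu)\big),$$

$$W_0(t)=\sum_p\big[\beta_{4\nu-1}(4\nu-t_p)+\beta_\infty(-t_p-\delta)\big].$$

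**Lemma 4** *(i) $0\le\chi_p\le1$, $\nabla\chi_p$ is $C/\nu^2$-Lipschitz, and $\|\nabla\chi_p\|^2\le C\chi_p/\nu^2$.*

*(ii) If $\chi_p(t)\ne0$, then $t_p<2\nu$ and $t_l>2\nu$ for all $l<p$. Thus at most one $\chi_p$ is nonzero at any point.*

*(iii) If $|t_l|<\delta$, then $W_0$ and all $\chi_p$ have zero derivative in $t_l$.*

*(iv) Suppose $\|\nabla W_0(t)\|\le1/2$ and $t_P\le2$. Let $p$ be the first index with $t_p\le2$. Then $t_p\ge-1$, $\chi_p(t)=1$, and all $\nabla\chi_l(t)$ vanish.*

**Proof:** In (i), the Lipschitz bound follows from the remark on distance functions, after scaling by $\nu$. The last inequality holds for any nonnegative function with such a gradient. Parts (ii) and (iii) follow from the definitions.

For (iv), if $l<p$, then $|\partial_lW_0|=\min\{(4\nu-t_l)_+,1\}$. Hence $\sum_{l<p}(4\nu-t_l)_+^2\le1/4$. Together with $t_p\le\nu$, this gives $\chi_p=1$. The term $\beta_\infty$ gives $t_p\ge-\delta-1/2\ge-1$. Each $\chi_l$ is at its maximum or minimum, so its gradient vanishes. □

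We now build the randomized family. Take $\nu=\kappa$ and variables $z=(t,y)\in\mathbb R^E$, where

$$y=(y_{pji}),\quad p\le P,\ j\le\kappa,\ i\le\kappa^2,\qquad E=P(\kappa^3+1).$$

Let $\delta=1/(2\sqrt E)$, so $\delta\le1/\kappa$. The $\kappa^2$ coordinates with given $(p,j)$ form a *block* of stage $p$. Define

$$a_{pj}=\Big[\sum_i(8/\kappa-y_{pji})_+^2\Big]^{1/2},\qquad\bar a_{pj}=\Big[\sum_{l\le j}a_{pl}^2\Big]^{1/2},\qquad\bar a_{p0}=0,$$

$$W=W_0(t)+\sum_{p,j}\beta_4(a_{pj})+\sum_{p,j,i}\beta_\infty(-y_{pji}-\delta),$$

$$V=-\sum_p\Gamma(\bar a_{p\kappa})\big(2+\psi(t_p/2)\big),\qquad h_{pji}=8\Gamma(\bar a_{p,j-1})-\kappa^2\psi(y_{pji}/\kappa).$$

With an absolute constant $A\ge1$ to be fixed in Lemma 5, the $\kappa^3+1$ functions are

$$G_0=AW+V,\qquad G_{ji}=G_0+\sum_p\chi_ph_{pji}.$$

Write $G$ for their maximum and $G_\lambda$ for a convex combination.

These functions satisfy (1.5), with constants as follows. The $a_{pj}$ and $\bar a_{pj}$ are distances to convex sets. Each sum in $W$ and $V$ runs over disjoint groups of variables, so $\nabla G_0$ is $CA$-Lipschitz. Also $|h_{pji}|\le C\kappa^2$, $\|\nabla h_{pji}\|\le C\kappa$, and $\nabla h_{pji}$ is $C$-Lipschitz. By Lemma 4(i), $\nabla(\chi_ph_{pji})$ is $C$-Lipschitz, has norm at most $C\kappa$, and vanishes where $\chi_p=0$. By Lemma 4(ii), the same bounds hold for the sum over $p$, with $C$ doubled. Finally, $G(0)\le8A\kappa P+8$ and $G\ge G_0\ge-4P$.

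All the gradients are bounded by some $B=B(\kappa,P)\ge1$.

**Lemma 5** *For a suitable absolute constant $A$, the following holds. Suppose $t_P\le2$ and $G(z)-G_\lambda(z)\le1$. Let $g=\nabla G_\lambda(z)$ and $I=\{e\mid z_e\le4\kappa\}$. Then $\|(g_I)_-\|\ge1/5$.*

**Proof:** Suppose $\|(g_I)_-\|<1/5$. The vectors $\nabla W$ and $\nabla V$ are componentwise nonpositive, as is the gradient of each summand of $W$. Moreover, $\nabla W$ is supported in $I$.

If some $\chi_p$ is nonzero, put

$$\bar h=\sum_{j,i}\lambda_{ji}h_{pji},\qquad v=8\chi_p\sum_{j,i}\lambda_{ji}\nabla\Gamma(\bar a_{p,j-1})+\bar h\nabla\chi_p.$$

Otherwise put $v=0$. Since $\psi'\ge0$, we have $g\le A\nabla W+v$ componentwise. Hence

$$A|\partial_eW|\le(g_e)_-+|v_e|,\qquad e\in I. \tag{A.1}$$

The constants $C$ in the rest of this proof do not depend on $A$.

The $y$-part of $v$ has norm at most $C$. For $A$ large, (A.1) gives $\|\nabla_yW\|\le1/2$. Using the terms $\beta_\infty$ and $\beta_4$ in turn, we obtain

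$$\|y_-\|\le\tfrac12+\delta\sqrt E=1,\qquad\sum_{(p,j):\,a_{pj}\le3}a_{pj}^2\le\tfrac14. \tag{A.2}$$

The $t$-part of $v$ is $\bar h\nabla\chi_p$. By (A.2), $\bar h\le8+\kappa$, so this part has norm at most $C$ when $\bar h\ge0$. When $\bar h<0$, we have $\chi_p|\bar h|=G_0-G_\lambda\le1$ and $|\bar h|\le2\kappa^2$. Lemma 4(i) then gives

$$\bar h^2\|\nabla\chi_p\|^2\le C\chi_p\bar h^2/\kappa^2\le2C.$$

Thus, for $A$ large, (A.1) also gives $\|\nabla W_0\|\le1/2$. Take $p$ from Lemma 4(iv).

If $a_{pj}\le3$ for every $j$, then $\Gamma(\bar a_{p\kappa})=1$ by (A.2). The $t_p$-component of $g$ is then at most $\partial V/\partial t_p=-1/2$, a contradiction.

Otherwise let $j^*$ be the first $j$ with $a_{pj}>3$. By (A.2), $\Gamma(\bar a_{p,j-1})$ equals $1$ for $j\le j^*$ and $0$ for $j>j^*$. Its gradient vanishes in both cases. Define $d\in\mathbb R^E$ by

$$d_{pji}=\begin{cases}(8/\kappa-y_{pji})_+,&j\le j^*,\\(-y_{pji})_+,&j>j^*,\end{cases}$$

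with all other components zero. Then $d\ge0$, $d$ is supported in $I$, and (A.2) gives $\|d\|^2\le\frac14+9^2+1<100$.

If $y_{pji}\le\kappa$, then $y_{pji}/\kappa\in[-1,1]$, where $\psi$ is the identity, and $\langle\nabla h_{pji},d\rangle=-(h_{pji})_+$. If $y_{pji}>\kappa$, then $h_{pji}<0$ and $d_{pji}=0$. In both cases $h_{pji}+\langle\nabla h_{pji},d\rangle\le0$. Since $\nabla G_0\le0$, it follows that

$$G_\lambda+\langle g,d\rangle\le G_0.$$

On the other hand, block $(p,j^*)$ has $\kappa^2$ coordinates, so

$$\max_ih_{pj^*i}=\kappa\max_i(8/\kappa-y_{pj^*i})_+\ge a_{pj^*}>3.$$

Hence $G_\lambda\ge G-1>G_0+2$ and $\langle g,d\rangle<-2$. This forces $\|(g_I)_-\|>1/5$, a contradiction. □

Call a coordinate *small* at $z$ if $|z_e|<\delta$. Call a block *blank* at $z$ if at least half of its coordinates are small.

**Lemma 6** *Let $e$ be small at $z$, and suppose $\partial_eG_0(z)\ne0$ or $\partial_eG_{ji}(z)\ne0$. Then one of the following holds:*

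*(a) $e$ is a clock $t_p$, and no block of stage $p$ is blank;*

*(b) $e$ lies in a block that is not blank;*

*(c) $e$ is $y_{pji}$, where $p$ is the unique index with $\chi_p(t)\ne0$.*

**Proof:** A blank block $(p,l)$ has $a_{pl}\ge7/\sqrt2>4$. Near $z$, therefore, $\beta_4(a_{pl})$ is constant and $\Gamma(\bar a_{pl'})=0$ for all $l'\ge l$. The terms $\beta_\infty$ have zero derivative in small coordinates. So a small coordinate of a blank block can contribute only through $\chi_p\psi(y_{pji}/\kappa)$, which is case (c). By Lemma 4(iii), a small clock $t_p$ can contribute only through $V$. That requires $\Gamma(\bar a_{p\kappa})\ne0$, which is case (a). □

**Proof of Proposition 1(i).** Let $U\in\mathbb R^{n\times E}$ have independent $\mathcal N(0,1/n)$ entries and columns $u_e$. With probability tending to $1$ as $n\to\infty$,

$$\|U^TU-I_E\|\le1/(25B), \tag{A.3}$$

and in particular $\|U\|\le2$. Let $R\ge B$ be large, depending only on $\kappa$ and $P$. The map $\Pi(x)=R\psi(\|x\|/R)x/\|x\|$, with $\Pi(0)=0$, is the identity for $\|x\|\le R$ and has norm at most $2R$. Its derivative is bounded by $C$ and is $C/R$-Lipschitz. For each member $G_\iota$ of the family above, define

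$$F_\iota(x)=G_\iota(U^T\Pi(x))+\tfrac12(\|x\|-R/2)_+^2.$$

Under (A.3), these functions satisfy (1.5) with an absolute $C_0$ and $\Delta_0=C_0\kappa P$.

We first show that, under (A.3), a critical point $x$ has $t_P>2$, where $z=(t,y)=U^T\Pi(x)$. The last term of $F_\iota$ has gradient $\mu x$, with $\mu\|x\|=(\|x\|-R/2)_+$. Criticality gives $\mu\|x\|\le CB+1$. For $R$ large, this implies $\|x\|<R$ and $4\kappa\mu\sqrt E<2/25$.

With $g=\nabla G_\lambda(z)$, we then have $U^T\nabla F_\lambda(x)=U^TUg+\mu z$. By (A.3), $\|g+\mu z\|\le3/25$. Hence

$$\|(g_I)_-\|\le3/25+4\kappa\mu\sqrt E<1/5,$$

and Lemma 5 gives $t_P>2$.

Now strengthen the oracle. Every call at $x$ discloses $z=U^T\Pi(x)$. A gradient call also *reveals* each column $u_e$ for which one of the two functions $G_\iota$ involved has a nonzero derivative in $z_e$. The original answers can be computed from this information. Fix the algorithm's random seed, stop it after its allowed $S=o(n)$ calls, and treat its output as one more sweep.

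Let $q_1,q_2,\dots$ be the Gram–Schmidt vectors of the successive points $\Pi(x)$. Conditionally on the history, the unrevealed columns have known projections on the span of the $q_l$ found so far. Their components orthogonal to that span are independent Gaussians with variance $1/n$ in each direction. This follows by induction: each call measures the unrevealed columns along at most one new direction, and the choice of columns to reveal depends only on disclosed data.

Let $Y_e$ be the sum of $\langle q_l,u_e\rangle^2$ over the calls made while $u_e$ is unrevealed. Then $\mathbb EY_e\le(S+1)/n$, and $|z_e|\le2R\sqrt{Y_e}$ at each such call. By Markov's inequality and a union bound, with probability tending to $1$, *every unrevealed coordinate is small at every call*. For $n$ large, this event, (A.3), and success of the algorithm occur together with positive probability. Consider such a run.

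Call a block *open* once more than half of its columns have been revealed. A block that is not open is blank. By Lemma 6, a gradient call can newly reveal only:

- a clock whose stage has all its blocks open;
- columns of blocks that are already open;
- one further column, in a stage $p$ with $\chi_p\ne0$.

In the last case, $t_1,\dots,t_{p-1}$ are not small by Lemma 4(ii), so they have already been revealed.

The output has $t_P>2$, so the last clock has been revealed, and all blocks of stage $P$ are open. The first column of stage $P$ to be revealed was of the third kind. Hence all earlier clocks have been revealed, and all $P\kappa$ blocks are open. Opening a block takes more than $\kappa^2/2$ columns of the third kind, and each call supplies at most one. The run therefore makes at least $P\kappa^3/2$ gradient calls. □

**Proof of Proposition 1(ii).** Take $\nu=2$ and $\delta=1/2$, and index the functions by $i=0,\dots,\kappa^2-1$. Let $J_1,\dots,J_P\subseteq\{1,\dots,\kappa^2-1\}$ each have at least $\kappa^2/2$ elements. Let $U$ have orthonormal columns $u_1,\dots,u_P$. With $t=U^Tx$, $v\in\mathbb R^{\kappa^2}$ and $\bar v$ the mean of the $v_i$, define

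$$F_i(x,v)=AW_0(t)+\kappa(v_i-\bar v)-\sum_{p:\,i\in J_p}\chi_p(t)\psi(t_p/2).$$

By Lemma 4, the last sum has absolute value at most $2$, and its gradient is bounded and Lipschitz with absolute constants. Also $F(0)\le7AP$ and $F\ge-2$. So (1.5) holds with $\Delta_0=C_0P$, after enlarging $C_0$ if necessary.

Suppose a point with $t_P\le2$ is critical, with weights $\lambda$. For a large absolute $A$, we get $\|\nabla W_0\|\le1/2$. Take $p$ from Lemma 4(iv). Then $\partial F_\lambda/\partial t_p\le-\frac12\sum_{i\in J_p}\lambda_i$, so

$$\sum_{i\in J_p}\lambda_i\le2/25.$$

The gradient in $v$ is $\kappa(\lambda-\kappa^{-2}\mathbf 1)$ and has norm at most $1/25$. By the Cauchy–Schwarz inequality,

$$\sum_{i\in J_p}\lambda_i\ge1/2-1/25,$$

a contradiction. Thus every critical point has $t_P>2$.

We choose $U$ and the $J_p$ in $P$ rounds, each lasting $\kappa^2/2-1$ gradient calls. In round $p$, the $u_l$ and $J_l$ with $l<p$ are already fixed. Answer each call using only the terms $l<p$ of the last sum, with $t_p,\dots,t_P$ set to zero. At the end of the round, let $J_p$ consist of the nonzero indices not requested in its gradient calls; there are at least $\kappa^2/2$ of them. Choose $u_p$ orthogonal to the earlier columns and to all points $x$ queried so far. This is possible in large dimension, since the number of calls is $o(n)$.

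These answers agree with the final family. At the points of round $p$ we have $t_p=\dots=t_P=0$, and $W_0$ has zero derivative in those clocks. The terms with $l>p$ vanish nearby, by Lemma 4(ii). The term $l=p$ has value zero because $\psi(0)=0$, and it is absent from every function differentiated in that round.

If the algorithm stops before round $P$ ends, complete the construction in the same way, with the remaining columns also orthogonal to its output. The output then has $t_P=0$ and is not critical. A correct algorithm therefore makes at least $P(\kappa^2/2-1)$ gradient calls. □
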